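\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{Sub-Optimal Local Minima Do Not Trap Noisy Gradient Descent Once the Width Exceeds the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If wide neural networks have sub-optimal local minima, what does over-parameterization achieve? Ding, Li and Sun showed that such minima exist at every width, and asked how training can avoid them.

We prove that a width larger than the number of samples $N$ makes them harmless to stochastic gradient descent with Gaussian noise, weight decay, and a small $\ell_1$ penalty on the output weights. Take a fully connected sigmoid network of fixed depth with hidden widths $d_1>\dots>d_H>N$, and any $\delta$-separated inputs with bounded labels. From \emph{every} initialization, the algorithm reaches loss $\epsilon$ in time polynomial in the network size, the initial norm, $1/\delta$ and $1/\epsilon$. For one hidden layer, $N+1$ neurons suffice. The time is also polynomial in the inverse noise level, whereas at width $N/12$ it can be exponential. Further, in fixed input dimension, a one-hidden-layer network approaches the optimum of the regularized infinite-width problem in time polynomial in $1/\epsilon$, at a width independent of $N$. The general bounds known for mean-field Langevin dynamics are exponential in $1/\epsilon$.
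\end{abstract}

\section{Introduction}

Wide networks are easier to train than narrow ones. A classical explanation is due to Yu and Chen \cite{yu}, who claimed that a one-hidden-layer sigmoid network with at least $N$ neurons has no sub-optimal local minimum on $N$ samples. Ding, Li and Sun \cite{dls} disproved the claim. They constructed sub-optimal local minima for networks of any depth and arbitrarily large width, and asked how such points can be avoided during training.

The claim was attractive because it suggested that local search succeeds wherever it starts, on any data, at a moderate width. The theory that has replaced it gives less. At width about $N$, a non-increasing path leads from every point to the optimal value \cite{venturi,nguyen}, but this path can be flat and narrow, and no running time follows. Kernel-type analyses give running times, but they start from a random or specially chosen point with well-conditioned features \cite{allenzhu,du}. Adding noise gives convergence from any point, but the general time bounds are exponential \cite{raginsky,chizat,nitanda}. This leaves the following question.

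\begin{quote}
\emph{Does a width of about $N$ allow a local algorithm to train the network in polynomial time from every initialization?}
\end{quote}

We show that it does. The algorithm is noisy stochastic gradient descent (SGD) on a regularized loss, with a constant step size and a constant noise level. It has no restarts and never adds or removes a neuron.

\subsection{Our Contributions}

\begin{itemize}
\item Theorem \ref{thm:fit} gives polynomial-time training from every initialization for sigmoid networks with widths $d_1>\dots>d_H>N$. The width does not depend on the accuracy, the input dimension, or the conditioning of the data.

\item Theorem \ref{thm:oracle} is the underlying result. It holds for bounded smooth activations, smooth convex losses and lower layers of any widths. It says that noisy SGD competes with an infinitely wide last hidden layer. The $L^1$ norm of the competitor enters the objective. Its $L^2$ norm, which governs the \emph{width} in random feature theory, here governs the \emph{time}.

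\item Corollary \ref{cor:barron} gives a polynomial rate of convergence, in fixed dimension, to the optimum of the $\ell_1$-regularized one-hidden-layer problem over all widths. Its width requirement is independent of $N$.

\item Theorem \ref{thm:lower} shows that polynomial dependence on the noise level requires a width linear in $N$. At width $N/12$ the algorithm can be trapped for an exponential time, although twelve neurons fit the data.
\end{itemize}

\subsection{Discussions}

\textbf{Benefit of over-parameterization.} Noisy SGD decreases a free energy, which is a function of the \emph{distribution} of the weights. A sub-optimal basin of the loss creates a distribution with high loss at which the slope of the free energy is exponentially small. Proposition \ref{prop:landscape} shows that in a wide network every clearly sub-optimal distribution has at least inverse-polynomial slope. Thus over-parameterization does remove bad approximate stationary points, once the landscape is viewed on distributions.

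\textbf{Role of the $\ell_1$ penalty.} The proof moves output weight between redundant neurons until one of them is idle. Under an $\ell_1$ penalty this can be done at no cost. A quadratic penalty would favor equal sharing and create a barrier.

\subsection{Notation, Terminology and Organization}

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The letters $C,c$ denote positive absolute constants, and $C_H$ a constant depending only on the depth $H$. They may change from line to line.

\textbf{Organization.} Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} defines the model. Section \ref{sec:main} states the results. Section \ref{sec:overview} outlines the proofs, Section \ref{sec:proof} proves Theorem \ref{thm:oracle}, and Section \ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

\section{Related Works}\label{sec:related}

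\subsection{Convergence Guarantees}

We discuss three requirements: arbitrary initialization, moderate width and polynomial time. To our knowledge, no earlier result for sigmoid networks on general data meets all three. Table \ref{tab} summarizes the comparison.

\textbf{Initialization and width.} The analyses in \cite{allenzhu,du} use random initialization and a width polynomial in $N$ and in a conditioning parameter of the data. Smaller widths suffice with special initializations or random data \cite{nm,bombari}. These results do not apply near the local minima of \cite{dls}, where the features are degenerate.

\textbf{Time.} For general non-convex losses, the bounds for Langevin algorithms are exponential in the dimension and the inverse temperature \cite{raginsky}. The absence of energy barriers gives a spectral gap that is sub-exponential in the inverse temperature \cite{hks}, but with a degree that grows with the dimension. Mean-field Langevin dynamics \cite{mei} converge at a rate set by a log-Sobolev constant, and the general bounds require time $\exp(\Omega(1/\epsilon))$ for accuracy $\epsilon$ \cite{chizat,nitanda,wang}. Birth--death dynamics \cite{rotskoff,wei} move or insert neurons non-locally, and \cite{wei} obtains polynomial time in this way at infinite width.

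\begin{table}[ht]
\centering\small
\caption{Guarantees for general data.}\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Initialization & Width & Time\\
\midrule
\cite{venturi,nguyen,lds} & any & about $N$ & no algorithm\\
\cite{allenzhu,du} & random & polynomial, data-dependent & polynomial\\
\cite{chizat,nitanda} & finite free energy & infinite & exponential in $1/\epsilon$\\
Theorem \ref{thm:fit} & any & $N+H,\dots,N+1$ & polynomial\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Limitations and open questions.} We treat scalar outputs and injected isotropic noise. Our exponents are not optimized and grow exponentially with the depth. For $H\ge2$, the weight decay chosen in Theorem \ref{thm:fit} keeps the lower layers in the nearly linear range of the sigmoid. Theorem \ref{thm:oracle} allows any weight decay, but its benchmark depends on the features that the lower layers currently compute. Global optimality of the regularized objective over all layers remains open.

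\subsection{Other Related Works}

\textbf{Landscape.} Local minima obtained by duplicating neurons, and the plateaus containing them, are studied in \cite{fukumizu,petzka,plateau,zimmermann}. The path that frees a neuron, moves it and regrows it is known from \cite{haeffele,freeman,venturi,nguyen}. Our contribution is to show that these paths are wide enough for a diffusion to find in polynomial time. The duality argument in Section \ref{sec:dual} is the usual one for convex neural networks \cite{bach}.

\textbf{Techniques.} Bounding conductance by paths goes back to \cite{js}, and \cite{zlc} uses a restricted Cheeger constant to bound hitting times of noisy SGD. Proposition \ref{prop:dissipation} adapts the stationarity guarantee of \cite{balasubramanian}, which builds on \cite{vw}. The observation that Gaussian noise hides the sampling noise is used in \cite{das}.

\section{Network Model}\label{sec:model}

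\subsection{Network Structure}

We use the fully connected network of \cite{dls} with one output. Write $\tilde t=(t,1)$, so that the last column of $W_h\in\R^{d_h\times(d_{h-1}+1)}$ is the bias. For $x\in\R^{d_0}$ let
\[
t_0=x,\qquad z_h=W_h\tilde t_{h-1},\qquad t_h=\sigma(z_h)\quad(1\le h\le H),\qquad f=a^\top t_H .
\]
The weights are $\Theta=(W_1,\dots,W_H,a)\in\R^D$. We write $m=d_H$, and $w_1,\dots,w_m$ for the rows of $W_H$.

\subsection{Training Data and Training Loss}

The inputs are $x^{(1)},\dots,x^{(N)}$, and a superscript $(n)$ refers to the $n$-th input. The outputs form a vector $\f\in\R^N$. The empirical loss and its regularized version are
\[
E(\Theta)=L(\f)=\frac1N\sum_{n=1}^N\ell_n(f^{(n)}),\qquad J(\Theta)=E(\Theta)+\lambda\|a\|_1 .
\]

\begin{assumption}\label{ass}
\quad
\begin{enumerate}[label=(\alph*)]
\item $\|x^{(n)}\|\le1$ for all $n$.
\item $\sigma$ is $C^2$ and $|\sigma|,|\sigma'|,|\sigma''|\le1$.
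\item Each $\ell_n$ is non-negative and $C^2$, with $\ell_n(0)\le1$ and $0\le\ell_n''\le1$.
\end{enumerate}
\end{assumption}

This is assumed throughout. It covers sigmoid and tanh, the logistic loss, and the quadratic loss $\frac12(f-y^{(n)})^2$ with $|y^{(n)}|\le1$. It implies $\|\tilde t_{h-1}\|\le\sqrt D$ for $1\le h\le H$.

\subsection{Training Algorithm}

Fix $\lambda\in(0,1]$, a temperature $\tau\in(0,1]$, and scales $s_1,\dots,s_H>0$. We smooth the $\ell_1$ norm and add weight decay:
\begin{equation}\label{eq:U}
U(\Theta)=E(\Theta)+\lambda\sum_{j=1}^m\sqrt{a_j^2+(\tau/m)^2}+\sum_{h=1}^H\frac{\tau}{2s_h^2}\|W_h\|^2 .
\end{equation}
The middle term lies between $\lambda\|a\|_1$ and $\lambda\|a\|_1+\tau$. Let $U_n$ be \eqref{eq:U} with $E$ replaced by $\ell_n(f^{(n)})$. \emph{Noisy SGD} is the iteration
\begin{equation}\label{eq:sgd}
\Theta_{k+1}=\Theta_k-\eta\nabla U_{n_k}(\Theta_k)+\sqrt{2\eta\tau}\,\xi_k ,
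\end{equation}
where the $n_k$ are uniform on $\{1,\dots,N\}$, the $\xi_k$ are standard Gaussian, and all are independent. After $K$ steps it returns an iterate $\widehat\Theta$ chosen uniformly from $\Theta_1,\dots,\Theta_K$.

\section{Main Theorems and Discussions}\label{sec:main}

\subsection{Polynomial-Time Training from Every Initialization}

\begin{theorem}\label{thm:fit}
Consider the sigmoid $\sigma(z)=1/(1+e^{-z})$, the quadratic loss with $|y^{(n)}|\le1$, and widths $d_1>\dots>d_H>N$. Let $\delta,\epsilon\in(0,1]$, and suppose $\|x^{(n)}-x^{(n')}\|\ge\delta$ for $n\ne n'$. For every $\tau\le(\delta\epsilon/D)^{C_H}$ and $R_0\ge1$ there are $\lambda,s_1,\dots,s_H,\eta$ and
\[
K\le\Big(\frac{DR_0}{\delta\epsilon\tau}\Big)^{C_H}
\]
such that noisy SGD from any $\Theta_0$ with $\|\Theta_0\|\le R_0$ satisfies
\[
\Ex\min\{E(\widehat\Theta),1\}\le\epsilon .
\]
\end{theorem}

The hyper-parameters depend on the data only through $N$, $d_0$ and $\delta$. Taking the largest permitted $\tau$ gives a time polynomial in $D$, $R_0$, $1/\delta$ and $1/\epsilon$. The initial point may be one of the sub-optimal local minima of \cite{dls}.

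\subsection{Competing with an Infinitely Wide Layer}

Let $\gamma=\mathcal N(0,s_H^2I)$ on $\R^{d_{H-1}+1}$. A neuron $w$ of the last hidden layer has the feature vector $\varphi(w)=(\sigma(w^\top\tilde t^{(n)}_{H-1}))_{n\le N}$. For $g\in L^2(\gamma)$ put $\f_g=\int g\varphi\,d\gamma$, and define
\[
\OPT_B=\inf\big\{L(\f_g)+\lambda\|g\|_{L^1(\gamma)}:\ \|g\|_{L^2(\gamma)}\le B\big\}\in[0,1].
\]
This is a constant if $H=1$, and an upper semicontinuous function of $W_1,\dots,W_{H-1}$ in general. The \emph{gap} at $\Theta$ is
\[
\Delta(\Theta)=\min\{J(\Theta)-\OPT_B,\,1\}\in[-1,1].
\]

\begin{theorem}\label{thm:oracle}
Let $B\ge1$ and $\epsilon\in(0,1]$. Suppose that
\begin{equation}\label{eq:tau}
\tau\le c\,\min\Big\{\frac\epsilon m,\ \frac{\lambda^2\epsilon^2}{\log(2Bm/(\lambda\epsilon))}\Big\}
\end{equation}
and that
\begin{equation}\label{eq:width}
m>N\qquad\text{or}\qquad m\ge1+\frac{3}{\lambda\sqrt\tau}.
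\end{equation}
Let $P$ be an upper bound on $D$, $B$, $1/\tau$, $\|\Theta_0\|$ and all $s_h,1/s_h$. Then there are $\eta$ and $K\le P^{C_H}$, depending only on $P$ and $H$, such that $\Ex\Delta(\widehat\Theta)\le\epsilon$.
\end{theorem}

Since $B$ hardly affects the width, we can let $g$ concentrate near finitely many well-chosen neurons. This gives global optimality in the regime where the features must be learned.

\begin{corollary}\label{cor:barron}
Let $H=1$, $R\ge1$ and $\epsilon\in(0,1]$. Let $J^*$ be the infimum of $J$ over networks of all widths whose neurons satisfy $\|w_j\|\le R$. Suppose $m>N$ or
\[
m\ge\frac{C}{\lambda^2\epsilon}\sqrt{d_0\log\frac{2R}{\lambda\epsilon}} .
\]
Then for $s_1=R$ and suitable $\tau,\eta$, noisy SGD from any $\Theta_0$ achieves $\Ex\min\{J(\widehat\Theta)-J^*,1\}\le4\epsilon$ with
\[
K\le\big(m(1+\|\Theta_0\|)\big)^{C}\Big(\frac{2R}{\lambda\epsilon}\Big)^{Cd_0}.
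\]
\end{corollary}

\subsection{Exponential Time at Smaller Width}

\begin{theorem}\label{thm:lower}
There are absolute constants $\delta,E_0>0$ with the following property. For every $m\ge12$ there is a $\delta$-separated data set with $N=12m$, $d_0=m$ and labels in $[-1,1]$, which twelve sigmoid neurons fit exactly. For the one-hidden-layer sigmoid network of width $m$ with the quadratic loss, there are $\Theta_0$ and $c_m>0$ such that
\[
\mathbb P\big(E(\Theta_k)\ge E_0\text{ for all }k\le e^{c_m/\tau}\big)\ge1-e^{-c_m/\tau}
\]
whenever $\lambda,\tau\le c_m$, $s_1\ge1$ and $\eta\le\tau$.
\end{theorem}

This network has order $N^2$ parameters. The change from exponential to polynomial dependence on $1/\tau$ is therefore governed by the number of neurons, and a large parameter count does not bring it about.

\section{Proof Overview}\label{sec:overview}

\subsection{Proof Overview of Theorem \ref{thm:oracle}}

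A density $\rho$ of weights evolves, for small $\eta$, by $\partial_t\rho=\dv F_\rho$, where
\[
F_\rho=\tau\nabla\rho+\rho\nabla U,\qquad S(\rho)=\int\|F_\rho\| .
\]
We call $S(\rho)$ the \emph{slope} of $\rho$. The free energy cannot decrease forever, so the algorithm soon produces a distribution with small slope. It remains to show that small slope implies a small gap.

When the slope is small, $\rho$ has nearly as much mass at the end of a non-increasing path as at its start, and exponentially more if $U$ drops along the path. Suppose that some possible neurons correlate strongly with the residual. We use a path with three legs. First we shift output weights until some $a_j$ is almost zero. Next we move $w_j$ to one of the useful neurons. Finally we grow $a_j$, which lowers $U$. The total mass is at most one, so the starting points of such paths carry little mass.

The bound is polynomial because the bottleneck $|a_j|\le\tau$ constrains a single coordinate, and inside it $w_j$ sees an almost Gaussian potential.

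\subsection{Proof Overview of Theorem \ref{thm:fit}}

If the inputs to the last hidden layer are separated, then steep sigmoids interpolate the labels and $\OPT_B$ is small. For $H=1$ this completes the proof. For $H\ge2$ we must show that the lower layers do not merge two samples. Since $d_h>d_{h+1}$, layer $h$ has a direction that the next layer sees only at second order. The noise spreads the weights in this direction and keeps the samples apart.

\section{Proof of Theorem \ref{thm:oracle}}\label{sec:proof}

\subsection{Preliminaries}

Call $\rho$ \emph{admissible} if it is a non-negative, compactly supported $C^1$ function on $\R^D$ with $\int\rho\le1$. The theorem follows from two propositions.

\begin{proposition}\label{prop:landscape}
Under \eqref{eq:tau} and \eqref{eq:width}, every admissible $\rho$ satisfies
\[
\int\Delta\,\rho\le\frac34\epsilon+\frac{3S(\rho)}\lambda+\frac{CBm}{\tau}\sqrt{\frac{(1+s_H)S(\rho)}{\lambda}} .
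\]
\end{proposition}

\begin{proposition}\label{prop:dissipation}
Let $\nu\in(0,1]$, and let $P$ be an upper bound on $D$, $1/\lambda$, $1/\tau$, $\|\Theta_0\|$ and all $s_h,1/s_h$. There are $\eta\le\tau$ and $K\le(P/\nu)^{C_H}$, depending only on $P,\nu,H$, such that the density of $\widehat\Theta$ is within $L^1$ distance $\nu$ of an admissible $\rho$ with $S(\rho)\le\nu$.
\end{proposition}

Indeed, $|\Delta|\le1$, and \eqref{eq:tau} gives $1/\lambda,1/\epsilon\le1/\tau\le P$, so it suffices to take $\nu=P^{-C}$. Proposition \ref{prop:dissipation} is proved in Appendix \ref{app:diss}. The rest of this section proves Proposition \ref{prop:landscape}. Fix an admissible $\rho$, and write $F=F_\rho$ and $S=S(\rho)$.

\begin{lemma}\label{lem:basic}
\quad
\begin{enumerate}[label=(\alph*)]
\item If $U\le U(\Theta)+b\tau$ on the segment $[\Theta,\Theta']$, then
\[
\rho(\Theta)\le e^{(U(\Theta')-U(\Theta))/\tau}\rho(\Theta')+\frac{e^b}{\tau}\int_{[\Theta,\Theta']}\|F\| .
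\]
\item Let $v$ be a bounded vector field that is locally Lipschitz in the variables in which it has non-zero components. Then
\[
\Big|\int(v\cdot\nabla U-\tau\dv v)\rho\Big|\le S\sup\|v\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), integrate $\nabla(\rho e^{U/\tau})=\tau^{-1}e^{U/\tau}F$ along the segment. For (b), integration by parts shows that the integral equals $\int v\cdot F$.
\end{proof}

Given the lower layers, define the correlation of a neuron $w$ with the residual, and the fraction of neurons that violate the optimality condition by more than $r$:
\[
c_\f(w)=\langle\nabla L(\f),\varphi(w)\rangle,\qquad p_r(\f)=\gamma\{w:|c_\f(w)|>\lambda+r\}.
\]
Assumption \ref{ass} gives $(\ell_n')^2\le2\ell_n$. Hence, with $q=\|\f'-\f\|_\infty$,
\begin{equation}\label{eq:facts}
|c_\f|\le\sqrt{2L(\f)},\qquad|c_{\f'}-c_\f|\le q,\qquad|L(\f')-L(\f)|\le q\sqrt{2L(\f)}+q^2/2 .
\end{equation}
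Set
\[
\zeta=\frac{\lambda\epsilon}8,\qquad\Xi=e^{-\zeta^2/(8\tau)}+\frac{(1+s_H)S}{\tau}.
\]
By \eqref{eq:tau} we have $5\sqrt\tau\le\zeta\le1$, and in particular $\tau\le\zeta/4$.

\subsection{Moving an Idle Neuron}

Let $\f_{-j}=\f-a_j\varphi(w_j)$ be the output without neuron $j$, and let
\[
\mathcal I_j=\{\Theta:|a_j|\le\tau,\ L(\f_{-j})\le8\}.
\]

\begin{lemma}\label{lem:idle}
For every $j$, we have $\int_{\mathcal I_j}p_\zeta(\f_{-j})\,\rho\le C\,\Xi$.
\end{lemma}

\begin{proof}
Fix all weights other than $(a_j,w_j)$, with $L(\f_{-j})\le8$. This fixes the set $\mathcal V=\{w:|c_{\f_{-j}}(w)|>\lambda+\zeta\}$.

First fix also $a_j\in[-\tau,\tau]$. As a function of $w=w_j$, the potential $U$ equals a constant plus $\tau\|w\|^2/(2s_H^2)+\psi(w)$, where $\psi=E-L(\f_{-j})$. By \eqref{eq:facts}, $|\psi|\le5\tau$. Write $\gamma(w)$ for the Gaussian density and put $u=\rho e^{\psi/\tau}/\gamma$. This is a constant multiple of $\rho e^{U/\tau}$, so
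\[
e^{-5}\rho\le u\gamma\le e^5\rho,\qquad\|\nabla_wu\|\,\gamma\le e^5\|F\|/\tau .
\]
The Gaussian $L^1$ Poincar\'e inequality \cite{pisier} states that
\[
\iint|u(w)-u(w')|\,d\gamma(w)\,d\gamma(w')\le\sqrt{\pi/2}\;s_H\int\|\nabla u\|\,d\gamma .
\]
The left side is at least $\gamma(\mathcal V)\int u\,d\gamma-\int_{\mathcal V}u\,d\gamma$. Therefore
\begin{equation}\label{eq:leg2}
\gamma(\mathcal V)\int\rho\,dw\le e^{10}\int_{\mathcal V}\rho\,dw+\frac{2e^{10}s_H}{\tau}\int\|F\|\,dw .
\end{equation}

Next fix $w\in\mathcal V$. For $|a_j|\le\zeta/2$, \eqref{eq:facts} gives $|\partial_{a_j}U-c_{\f_{-j}}(w)|\le\lambda+\zeta/2$. Start from $a_j\in[-\tau,\tau]$ and move $a_j$ by $\zeta/4$ against the sign of $c_{\f_{-j}}(w)$. Then $U$ decreases monotonically, by at least $\zeta^2/8$ in total. Applying Lemma \ref{lem:basic}(a) and integrating over the starting value gives
\begin{equation}\label{eq:leg3}
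\int_{-\tau}^{\tau}\rho\,da_j\le e^{-\zeta^2/(8\tau)}\int_\R\rho\,da_j+2\int_\R\|F\|\,da_j .
\end{equation}
Integrate \eqref{eq:leg2} over $|a_j|\le\tau$, insert \eqref{eq:leg3}, and integrate over the remaining weights.
\end{proof}

\subsection{Making a Neuron Idle}

This is the only step that uses the width. Let $\mathcal G=\{\Theta:J(\Theta)\le3\}$.

\begin{lemma}\label{lem:free}
Under \eqref{eq:width}, we have $\displaystyle\int_{\mathcal G}p_{2\zeta}(\f)\,\rho\le\frac{Cm^2}{\lambda\tau}\,\Xi$.
\end{lemma}

\begin{proof}
By \eqref{eq:facts}, if $L(\f)\le3$ and $\|\f'-\f\|_\infty\le\zeta$, then
\begin{equation}\label{eq:shift}
L(\f')\le8\qquad\text{and}\qquad p_{2\zeta}(\f)\le p_\zeta(\f').
\end{equation}

\emph{Case 1: $m>N$.} Fix $W_1,\dots,W_H$. Choose a unit vector $u\in\R^m$ with $\sum_ju_j\varphi(w_j)=0$. Let $\Sigma$ be a line of output weights that is parallel to $u$ and meets $\mathcal G$. The output $\f$ is constant on $\Sigma$. The function $\|a\|_1$ is piecewise linear and coercive on $\Sigma$, so it has a minimizer $a^*$ with $a^*_j=0$ for some $j$.

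Let $I=\{a^*+tu:|t|\le\tau/m\}$. By \eqref{eq:shift}, $I\subset\mathcal I_j$, and $p_{2\zeta}(\f)\le p_\zeta(\f_{-j})$ on $I$. On the segment from any $a\in\Sigma$ to any point of $I$, convexity bounds the $\ell_1$ norm by $\|a\|_1+\tau$. Hence $U$ rises by at most $2\tau$ along it. Lemma \ref{lem:basic}(a), averaged over $I$, gives
\[
\rho(a)\le\frac{Cm}\tau\int_I\rho+\frac C\tau\int_\Sigma\|F\| .
\]
The set $\Sigma\cap\mathcal G$ has length at most $6/\lambda$. Thus
\[
\int_{\Sigma\cap\mathcal G}p_{2\zeta}(\f)\rho\le\frac{Cm}{\lambda\tau}\Big(\sum_{j=1}^m\int_{\Sigma\cap\mathcal I_j}p_\zeta(\f_{-j})\rho+\int_\Sigma\|F\|\Big).
\]
Integrate over the lines parallel to $u$. The resulting inequality does not involve $u$, so we can integrate it over $W_1,\dots,W_H$. Lemma \ref{lem:idle} and $S\le\Xi$ give the claim.

\emph{Case 2: $m\ge1+3/(\lambda\sqrt\tau)$.} On $\mathcal G$ we have $\|a\|_1\le3/\lambda$, so two coordinates satisfy $|a_i|,|a_j|\le\sqrt\tau$. Fix the pair, the signs of $a_i$ and $a_j$, the sum $r=|a_i|+|a_j|\le2\sqrt\tau$, and all other weights. This leaves a segment $\Sigma$, parameterized by $t=|a_i|\in[0,r]$, of length at most $3$. On it, $\|a\|_1$ is constant and $0\le d^2E/dt^2\le4$.

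Suppose that $\Sigma$ meets $\mathcal G$. Call the parts $t\le\tau$ and $t\ge r-\tau$ its \emph{ends}. The output varies by at most $4\sqrt\tau$ along $\Sigma$, and removing the idle neuron at an end changes it by at most $\tau$. So \eqref{eq:shift} applies, and the ends lie in $\mathcal I_i$ and $\mathcal I_j$ respectively.

From a point outside both ends, move in a direction in which the derivative of $E$ is non-positive. Up to the endpoint of $\Sigma$, the loss $E$ rises by at most $2r^2\le8\tau$, so $U$ rises by at most $9\tau$. Apply Lemma \ref{lem:basic}(a) and average over that end, whose length is at least $\tau$. Adding the points that already lie in an end, we obtain
\[
\int_{\Sigma\cap\mathcal G}p_{2\zeta}(\f)\rho\le\frac{C}{\tau}\Big(\sum_{l\in\{i,j\}}\int_{\Sigma\cap\mathcal I_l}p_\zeta(\f_{-l})\rho+\int_\Sigma\|F\|\Big).
\]
Integrate over these parallel segments and apply Lemma \ref{lem:idle}. Summing over the at most $2m^2$ choices of pair and signs completes the proof.
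\end{proof}

\subsection{Bounding the Gap}\label{sec:dual}

Let $V=a\cdot\nabla_aU+\tau$. Since $t^2/\sqrt{t^2+b^2}\ge|t|-b$ for $b>0$, we have $V\ge\langle\nabla L(\f),\f\rangle+\lambda\|a\|_1$. By convexity of $L$, every $g$ satisfies
\begin{equation}\label{eq:dual}
J-L(\f_g)-\lambda\|g\|_{L^1(\gamma)}\le V+\int|g|\,(|c_\f|-\lambda)\,d\gamma .
\end{equation}
The choice $g=0$ has value at most $1$, so in $\OPT_B$ we may assume $\|g\|_{L^1(\gamma)}\le1/\lambda$. On $\mathcal G$ we have $|c_\f|\le\sqrt6$. Split the last integral according to whether $|c_\f|\le\lambda+2\zeta$, and use the Cauchy--Schwarz inequality on the second part. This gives
\[
\Delta\le V+\frac{2\zeta}\lambda+B\sqrt{6\,p_{2\zeta}(\f)}\qquad\text{on }\mathcal G.
\]

Let $\chi=\min\{1,3/(\lambda\|a\|)\}$, which equals $1$ on $\mathcal G$. Outside $\mathcal G$ we have $\chi J\ge3$, and \eqref{eq:dual} with $g=0$ gives $V\ge J-1\ge2J/3$. So $\chi V\ge2\ge\Delta$ there. In all cases,
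\[
\Delta\le\chi V+\frac\epsilon4+\mathbf 1_{\mathcal G}\,B\sqrt{6\,p_{2\zeta}(\f)} .
\]
The vector field $v=\chi a$ on the output weights has $\|v\|\le3/\lambda$ and $\dv v\le m$. Lemma \ref{lem:basic}(b) gives $\int\chi V\rho\le(m+1)\tau+3S/\lambda$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:free},
\[
\int\Delta\rho\le(m+1)\tau+\frac\epsilon4+\frac{3S}\lambda+CBm\sqrt{\frac{\Xi}{\lambda\tau}} .
\]
Finally, $\tau^{-1}e^{-\zeta^2/(8\tau)}\le16\zeta^{-2}e^{-\zeta^2/(16\tau)}$. If $c$ in \eqref{eq:tau} is small enough, then $(m+1)\tau$ and the contribution of the exponential term of $\Xi$ are each at most $\epsilon/4$. This proves Proposition \ref{prop:landscape}, and hence Theorem \ref{thm:oracle}. \qed

\section{Conclusion}\label{sec:conclusion}

Sub-optimal local minima exist at every width, yet once the width exceeds the sample size, regularized noisy SGD trains the network in polynomial time from every starting point. A spare neuron can always be made idle, and an idle neuron is free to search for a useful feature. At width $N/12$ the escape time can be exponential. Natural next steps are to treat vector outputs, and to determine whether the sampling noise of SGD can replace the injected noise.

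\appendix

\section{Proof of Proposition \ref{prop:dissipation}}\label{app:diss}

It suffices to prove both bounds with $C\nu$ in place of $\nu$. Let $T$ and $1/\eta\ge P^2$ be positive integers, and put $K=T/\eta$. Call a quantity \emph{moderate} if it is at most $(PT/\nu)^{C_H}$, uniformly in $\eta$.

\textbf{The iterates stay in a moderate ball.} Suppose that a block $X$ of weights is updated by $X_{k+1}=X_k'+\sqrt{2\eta\tau}\,\xi$, where $\|X_k'\|\le\|X_k\|+\eta G$ and $\xi$ is a fresh standard Gaussian vector. Then $\Ex\|X_{k+1}\|^2\le\Ex(\|X_k\|+\eta G)^2+2\eta D$. By induction,
\begin{equation}\label{eq:moment}
(\Ex\|X_k\|^2)^{1/2}\le\|X_0\|+k\eta G+\sqrt{2k\eta D}.
\end{equation}
The same holds for a stopped process, if the hypothesis holds before the stopping time.

In the variable $a$, the function $U_n$ is convex, its gradient is $(2m/\tau)$-Lipschitz, and its gradient at $a=0$ has norm at most $\sqrt{2m}$. Since $\eta\le\tau/m$, the gradient step is non-expansive, so we may take $G=\sqrt{2m}$. For $W_h$, the weight decay step is non-expansive, and
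\[
\|\nabla_{W_h}\ell_n(f^{(n)})\|\le(\sqrt2+\|a\|_1)\,\|a\|\sqrt D\prod_{l>h}\|W_l\| .
\]
The right side involves only higher layers. Treat $a,W_H,\dots,W_1$ in turn. Each time, stop when the current block or a higher one exceeds its radius, and choose the current radius by \eqref{eq:moment} and Chebyshev's inequality. This gives a moderate $M\ge P/\nu$ such that $\|\Theta_k\|\le M$ for all $k\le K+1$, with probability at least $1-\nu$.

\textbf{Truncation.} Fix a smooth radial function $\kappa$ with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Multiply the loss terms of $U_n$ and $U$ by $\kappa(\Theta/(2M))$, and call the results $\tilde U_n$ and $\tilde U$. This changes the trajectory with probability at most $\nu$, so we now let $\Theta_k$ denote the modified iterates. Put $b_k=\nabla\tilde U_{n_k}(\Theta_k)$. There is a moderate $\Lambda\ge P$ that bounds the Lipschitz constants of all $\nabla\tilde U_n$, and also
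\[
\sup\|\nabla\tilde U_n-\nabla\tilde U\|,\qquad\sup_{\|\Theta\|\le M}\|\nabla\tilde U_n\|,\qquad\max_{k\le K}(\Ex\|b_k\|^2)^{1/2}.
\]
The last bound follows from \eqref{eq:moment}, because the modified gradient is moderate apart from the weight decay. Assume $\eta\le\Lambda^{-6}/T$.

\textbf{Dissipation.} For $t=k\eta+r$ with $0<r\le\eta$, let $\Theta(t)=\Theta_k-rb_k+\sqrt{2\tau r}\,\xi_k$. Its density $\rho_t$ is a mixture of Gaussians. It satisfies
\[
\partial_t\rho_t=\dv(\tilde F_{\rho_t}+\rho_te_t),\qquad e_t(\Theta)=\Ex[b_k\mid\Theta(t)=\Theta]-\nabla\tilde U(\Theta),
\]
where $\tilde F$ and $\tilde S$ are defined using $\tilde U$. Hence the free energy $\mathcal F(t)=\int\tilde U\rho_t+\tau\int\rho_t\log\rho_t$ obeys
\begin{equation}\label{eq:diss}
\mathcal F'(t)=-\int\frac{\|\tilde F_{\rho_t}\|^2}{\rho_t}-\int\tilde F_{\rho_t}\cdot e_t\le-\frac12\tilde S(\rho_t)^2+\frac12\int\|e_t\|^2\rho_t .
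\end{equation}
For $k\ge1$ it has no upward jump at $k\eta$. Indeed, the map $\Theta\mapsto\Theta-r\nabla\tilde U_n(\Theta)$ lowers entropy by at most $-D\log(1-r\Lambda)$, while mixing over $n$ and adding noise do not lower it.

The error $e_t$ has two parts. The first satisfies
\[
\Ex\|\nabla\tilde U(\Theta_k)-\nabla\tilde U(\Theta(t))\|^2\le\Lambda^2(\eta^2\Lambda^2+2\eta D).
\]
For the second, condition on $\Theta_k$. The vector $\beta=b_k-\nabla\tilde U(\Theta_k)$ has mean zero and norm at most $\Lambda$. The mutual information between $n_k$ and $\Theta(t)$ is at most
\[
\Ex\,\mathrm{KL}\big(\mathcal N(-r\beta,2\tau rI)\,\|\,\mathcal N(0,2\tau rI)\big)\le\frac{\eta\Lambda^2}{4\tau}.
\]
Pinsker's inequality, applied to the conditional law of $n_k$, gives $\Ex\|\Ex[\beta\mid\Theta_k,\Theta(t)]\|^2\le\eta\Lambda^4/(2\tau)$. By Jensen's inequality, $\int\|e_t\|^2\rho_t\le C\eta\Lambda^5\le C/T$.

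We have $\mathcal F\ge-\tau\log\int e^{-\tilde U/\tau}\ge-D\log(3P)$. Also $\rho_\eta\le(4\pi\eta\tau)^{-D/2}$ and $\tilde U\le P^C(1+\|\Theta\|^2)$, so $\mathcal F(\eta)\le P^{C_H}+D\log(1/\eta)$. Integrating \eqref{eq:diss} yields
\begin{equation}\label{eq:total}
\int_\eta^{\eta+T}\tilde S(\rho_t)^2\,dt\le P^{C_H}+2D\log(1/\eta).
\end{equation}

\textbf{Choice of $\rho$.} Choose $1/\eta$ moderate. The right side of \eqref{eq:total} is then logarithmic in $T$, so for some $T\le(P/\nu)^{C_H}$ it is at most $\nu^3T/(2\sqrt D)$. For $1\le k\le K$, consider the last fraction $\nu/(2\sqrt D)$ of the interval $[k\eta,(k+1)\eta]$. Choose $t_k$ in it at which $\tilde S(\rho_t)^2$ is at most its average there. By convexity of $\tilde S$, the mixture $\bar\rho=K^{-1}\sum_k\rho_{t_k}$ has $\tilde S(\bar\rho)\le\nu$.

Given $n_k$ and $\Theta_k$ with $\|\Theta_k\|\le M$, both $\Theta(t_k)$ and $\Theta_{k+1}$ are Gaussian. Their variance ratio is within $\nu/(2\sqrt D)$ of $1$, and their means differ by at most $\nu\eta\Lambda\le\nu\sqrt{\eta\tau}$. Their total variation distance is therefore at most $C\nu$. Since also $1/K\le\nu$, the mixture $\bar\rho$ is within $C\nu$ of the density of $\widehat\Theta$.

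Finally let $\rho=\kappa(\Theta/M)\bar\rho$. It is admissible and within $C\nu$ of $\bar\rho$. Since $U=\tilde U$ on its support, $S(\rho)\le\tilde S(\bar\rho)+C\tau/M\le C\nu$. \qed

\section{Proof of Theorem \ref{thm:fit}}

It suffices to prove the bound $C\epsilon$. Put $\lambda=\epsilon/N$.

\subsection{Separated Features Can Be Fitted}

\begin{lemma}\label{lem:interp}
Suppose that the vectors $t^{(n)}=t_{H-1}^{(n)}$ have pairwise distances in $[\delta',2]$, where $0<\delta'\le1$, and that $s_H\delta'\ge16\sqrt D\,N^2\log(2N/\epsilon)$. Then $\OPT_B\le3\epsilon$ for $B=D^C/\delta'$.
\end{lemma}

\begin{proof}
Write $w=s_H(u,b)$ with $(u,b)$ standard Gaussian, and put $\omega=\delta'/(16\sqrt D\,N^2)$. Call $u$ \emph{good} if
\[
|u^\top t^{(1)}|\le1,\qquad|u^\top(t^{(n)}-t^{(1)})|\le2\sqrt{2\log(20N\sqrt D)}\quad\text{for all }n,
\]
and the numbers $u^\top t^{(n)}$ are at least $4\omega$ apart. The first condition has probability at least $0.48/\sqrt D$. By union bounds, each of the other two fails with probability at most $0.1/\sqrt D$. So $u$ is good with probability $q\ge1/(4\sqrt D)$.

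For good $u$, order the samples by $u^\top t^{(n)}$, and put $\beta_n=y^{(n)}-y^{(n-1)}$ with $y^{(0)}=0$. Let
\[
I_n=\{b:\ \omega\le u^\top t^{(n)}+b\le2\omega\}.
\]
These intervals are disjoint. Since $N<D$, their Gaussian measures $q_n$ are at least $\omega D^{-C}$. For $b\in I_n$, the vector $\varphi(w)$ is within $e^{-s_H\omega}$ of the step vector $(\mathbf 1_{n'\ge n})_{n'}$ in every coordinate.

Define $g=\beta_n/(qq_n)$ when $u$ is good and $b\in I_n$, and $g=0$ elsewhere. Then $\|g\|_{L^1(\gamma)}\le2N$ and $|g|\le D^C/\delta'$. The step vectors with coefficients $\beta_n$ sum to the label vector, so $\f_g$ is within $2Ne^{-s_H\omega}\le\epsilon$ of it in every coordinate. Hence $L(\f_g)+\lambda\|g\|_{L^1(\gamma)}\le3\epsilon$.
\end{proof}

\subsection{The Lower Layers Keep the Samples Apart}

Define
\[
R_H=\frac{4H}{\epsilon}\Big(D+\frac{12}{\lambda^2\tau}\Big),\qquad R_h=\frac{28HD}{\epsilon}R_{h+1}\ \ (1\le h<H),\qquad\beta=\frac{\epsilon}{6HN^2\sqrt{R_1}} .
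\]
Choose $Q\le(D/(\delta\epsilon\tau))^{C_H}$ such that
\begin{equation}\label{eq:Q}
Q\ge\frac{24D}{\lambda^2\tau}\prod_{l=1}^H\sqrt{2R_l},\qquad Q\,\delta\,(\beta/6)^{H-1}\ge16\sqrt D\,N^2\log\frac{2N}\epsilon .
\end{equation}
Set $s_h=Q^{-2^h}$ for $h<H$, and $s_H=Q^{2^H-1}$. Then
\begin{equation}\label{eq:scales}
\prod_{l=1}^Hs_l=Q,\qquad s_h^2\prod_{l>h}s_l=\frac1Q\quad(h<H).
\end{equation}
Let $\mathcal A=\{\|a\|_1\le3/\lambda\}$ and $\delta'=\delta\prod_{h<H}(\beta s_h/6)$.

\begin{lemma}\label{lem:sep}
For every admissible $\rho$, the part of $\mathcal A$ on which the hypothesis of Lemma \ref{lem:interp} fails has $\rho$-mass at most $2\epsilon+Q^{C_H}S(\rho)$.
\end{lemma}

\begin{proof}
The condition on $s_H\delta'$ follows from \eqref{eq:Q} and \eqref{eq:scales}. For $H=1$ there is nothing more to prove, so let $H\ge2$. Write $S=S(\rho)$, $r_h=\|W_h\|^2/s_h^2$ and $\omega(t)=\min\{1,\max\{2-t,0\}\}$. We write $Z\psi$ for the derivative of a function $\psi$ along a vector field $Z$.

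On $\mathcal A$ we have $|\ell_n'|\,\|a\|_1\le12/\lambda^2$. So a change $\dot z_{h+1}$ of the pre-activations changes $E$ at rate at most $12\lambda^{-2}\max_n\|\dot z^{(n)}_{h+1}\|\prod_{l>h+1}\|W_l\|$. By \eqref{eq:Q} and \eqref{eq:scales}, if $h<H$ and $r_l\le2R_l$ for all $l>h$, then
\begin{equation}\label{eq:sens}
\max_n\|\dot z_{h+1}^{(n)}\|\le q\,Ds_h^2\,\|W_{h+1}\|\quad\Longrightarrow\quad|\dot E|\le\frac{\tau q}2 .
\end{equation}
For $h<H$, write $W_{h+1}=(A,b)$, where $b$ is the bias column.

\emph{Step 1: the norms.} For $h=H$, let $Z$ be the field $\dot W_H=W_H$. Since $|z\sigma'(z)|\le1$, we have $ZU\ge\tau r_H-12/\lambda^2$ on $\mathcal A$.

For $h<H$, let $Z$ be the field $\dot W_h=W_h$, $\dot A=-A$, $\dot b=\frac12A\mathbf 1$. Then
\[
\dot z_{h+1}=A\big(z_h\circ\sigma'(z_h)-\sigma(z_h)+\tfrac12\mathbf 1\big),
\]
where $\circ$ is the entrywise product. Since $|z\sigma'(z)-\sigma(z)+\frac12|\le z^2$, \eqref{eq:sens} applies with $q=r_h$. Also $Zr_h=2r_h$ and $|Zr_{h+1}|\le2\sqrt D\,r_{h+1}$. Under the conditions of \eqref{eq:sens}, it follows that $ZU\ge\tau r_h/2-2\tau\sqrt D\,R_{h+1}$.

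In both cases $\dv Z\le D$. Put
\[
\kappa=\mathbf 1_{\mathcal A}\prod_{l>h}\omega(r_l/R_l),\qquad v=\frac{\kappa}{R_h+r_h}\,Z .
\]
We have $|Z\kappa|\le4\sqrt D$, with $Z\kappa=0$ for $h=H$. The factor $1/(R_h+r_h)$ does not increase along $Z$. The definition of $R_h$ now gives
\[
v\cdot\nabla U-\tau\dv v\ge\frac{\tau\kappa r_h}{2(R_h+r_h)}-\frac{\tau\epsilon}{4H}.
\]
Since $\|v\|\le Q^{C_H}$, Lemma \ref{lem:basic}(b) yields $\int_{\{r_h>R_h\}}\kappa\rho\le\epsilon/H+Q^{C_H}S$. Sum over $h$. Outside a subset of $\mathcal A$ of mass $\epsilon+Q^{C_H}S$, we have $r_h\le R_h$ for all $h$.

\emph{Step 2: no layer contracts a difference too much.} Fix $h<H$ and $n\ne n'$. Fix all weights except $W_h$, with $\|a\|_1\le3/\lambda$ and $r_l\le R_l$ for $l>h$. Let $e$ be a unit vector of which $\tilde t_{h-1}^{(n)}-\tilde t_{h-1}^{(n')}$ is a multiple. Since $d_h>d_{h+1}$, there is a unit vector $u$ with $Au=0$.

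Put $\alpha=u^\top W_he/s_h$, and let $Z$ be the constant field $\dot W_h=s_hue^\top$. Then $Z\alpha=1$ and $|Zr_h|\le2\sqrt{r_h}$. At every sample,
\[
\dot z_{h+1}=s_h(e^\top\tilde t_{h-1})\,A\big[(\sigma'(z_h)-\sigma'(0)\mathbf 1)\circ u\big].
\]
So \eqref{eq:sens} applies with $q=\sqrt{r_h}$, and $|ZU|\le\frac32\tau\sqrt{r_h}$. Let
\[
v=\omega(r_h/R_h)\,\max\{-1,\min\{1,\alpha/\beta\}\}\,Z .
\]
Then $\|v\|\le1$, $|v\cdot\nabla U|\le3\tau\sqrt{R_h}$, and $\dv v\ge\beta^{-1}\mathbf 1_{\{|\alpha|<\beta,\ r_h\le R_h\}}-3$. Integrate by parts in $W_h$, as in Lemma \ref{lem:basic}(b). Since $|\alpha|\le\|W_he\|/s_h$, we get
\[
\int_{\{\|W_he\|<\beta s_h,\ r_h\le R_h\}}\rho\,dW_h\le6\beta\sqrt{R_h}\int\rho\,dW_h+\frac\beta\tau\int\|F_\rho\|\,dW_h .
\]
Integrate over the other weights, and sum over $h,n,n'$. Outside a further set of mass $\epsilon+S/\tau$, we have
\[
\|z_h^{(n)}-z_h^{(n')}\|\ge\beta s_h\|t_{h-1}^{(n)}-t_{h-1}^{(n')}\|\qquad\text{for all }h<H,\ n\ne n'.
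\]

\emph{Step 3: separation.} On the remaining set, $\|z_h^{(n)}\|\le s_h\sqrt{DR_h}\le1$ for $h<H$. On $[-1,1]$ we have $1/6\le\sigma'\le1/4$. By induction on $h$, the pairwise distances of the $t_{H-1}^{(n)}$ lie in $[\delta',2]$.
\end{proof}

\subsection{Completing the Proof}

Take $B=D^C/\delta'$, which is at most $(D/(\delta\epsilon\tau))^{C_H}$. Since $\log B$ is logarithmic in $1/\tau$, condition \eqref{eq:tau} holds for $\tau\le(\delta\epsilon/D)^{C_H}$. Outside $\mathcal A$ we have $J>3$ and $\Delta=1$. Hence, everywhere,
\[
\min\{E,1\}\le\Delta+\mathbf 1_{\mathcal A}\,\OPT_B .
\]
By Proposition \ref{prop:landscape} and Lemmas \ref{lem:interp} and \ref{lem:sep}, we obtain $\int\min\{E,1\}\rho\le7\epsilon$ for every admissible $\rho$ with $S(\rho)\le\nu$, where $\nu=(\delta\epsilon\tau/D)^{C_H}$. Proposition \ref{prop:dissipation} with this $\nu$ proves the theorem. \qed

\section{Proof of Corollary \ref{cor:barron}}

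Take a network $(a_j,w_j)_j$ with $\|w_j\|\le R$ and $J\le\min\{J^*+\epsilon,1\}$. Then $\|a\|_1\le1/\lambda$. Let $r=\lambda\epsilon/2$, let $q_j$ be the density of $\mathcal N(w_j,r^2I)$ with respect to $\gamma$, and put $g=\sum_ja_jq_j$.

We have $\|g\|_{L^1(\gamma)}\le\|a\|_1$ and $\|\f_g-\f\|_\infty\le\sqrt2\,r/\lambda\le\epsilon$. By \eqref{eq:facts}, $L(\f_g)\le L(\f)+2\epsilon$. Moreover,
\[
\|q_j\|_{L^2(\gamma)}^2\le\sup q_j=\Big(\frac Rr\Big)^{d_0+1}\exp\frac{\|w_j\|^2}{2(R^2-r^2)}\le2\Big(\frac Rr\Big)^{d_0+1}.
\]
So $\OPT_B\le J^*+3\epsilon$ for $B=2\lambda^{-1}(R/r)^{(d_0+1)/2}$. Choose $\tau$ with equality in \eqref{eq:tau}. The assumption on $m$ then implies \eqref{eq:width}, and Theorem \ref{thm:oracle} gives the result. \qed

\section{Proof of Theorem \ref{thm:lower}}

\textbf{The data.} Consider the twelve functions $x^i\sigma^{(l)}(tx)$, where $0\le i\le l\le2$ and $t\in\{1,2\}$. They are linearly independent. Indeed, $\sigma(x)$ and $\sigma(2x)$ have disjoint infinite sets of complex poles, at which the $l$-th derivatives have poles of order $l+1$. In a linear relation, the polynomial multiplying $\sigma''(tx)$ therefore has infinitely many zeros and vanishes. The same then holds for $\sigma'(tx)$ and $\sigma(tx)$.

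Choose $x_1,\dots,x_{12}\in(0,1)$ at which the evaluation matrix of these functions is invertible. There is then a vector $r\ne0$, with $|r_i|\le0.1$, such that
\[
\psi(t,b)=\sum_{i=1}^{12}r_i\sigma(tx_i+b)
\]
has value zero, gradient zero and positive definite Hessian at both $(1,0)$ and $(2,0)$.

The inputs are $x_ie_l$ for $i\le12$ and $l\le m$, where $e_l$ is the standard basis of $\R^m$. In $\Theta_0$, neuron $j$ has input weights $2\cdot\mathbf 1-e_j$, bias $0$ and output weight $1/m$. Its network output at $x_ie_l$ is $f_i=\frac1m\sigma(x_i)+\frac{m-1}m\sigma(2x_i)$. Give this input the label $f_i-r_i\in[-1,1]$. The separation $\delta$ and the loss $E_0=E(\Theta_0)=\|r\|^2/24$ do not depend on $m$.

The vectors $(\sigma(tx_i+b))_{i\le12}$ span $\R^{12}$, because their derivatives in $(t,b)$ do. The labels do not depend on $l$. Hence twelve neurons of the form $(t\mathbf 1,b)$ fit the data.

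\textbf{The trap.} The inner product of the residual with a neuron $(w,b)$ is $\sum_l\psi(w_l,b)$. At each neuron of $\Theta_0$, this function has value and gradient zero and positive definite Hessian. So $\nabla E(\Theta_0)=0$. The form $\nabla^2E(\Theta_0)$ is the sum of $\|\dot\f\|^2/N$ and a positive definite form in the hidden weights. The $m$ feature vectors are linearly independent, because $(\sigma(x_i))_i$ and $(\sigma(2x_i))_i$ are. Therefore $\nabla^2E(\Theta_0)$ is positive definite.

\textbf{The exit time.} From here on, constants may depend on $m$. Let $X=\|\Theta-\Theta_0\|^2$. There are $\varrho,\mu>0$ such that $E\ge E_0$ on $\{X\le4\varrho\}$ and, for small $\lambda$ and $\tau$,
\[
(\Theta-\Theta_0)\cdot\nabla U\ge\mu\qquad\text{on }\{\varrho\le X\le4\varrho\}.
\]
Suppose $X_k\le4\varrho$ and $\eta\le\tau$. Expand $X_{k+1}$ by \eqref{eq:sgd}, apply Hoeffding's lemma to the sampled gradient, and integrate over $\xi_k$. For small $\theta>0$ this gives
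\[
\Ex\big[e^{\theta(X_{k+1}-X_k)/\tau}\mid\Theta_k\big]\le\exp\Big(\frac{\theta\eta}\tau\big(-2(\Theta_k-\Theta_0)\cdot\nabla U(\Theta_k)+C\theta+C\tau\big)\Big).
\]
Fix $\theta$ small and let $\tau$ be small. The right side is at most $1$ when $X_k\ge\varrho$, and at most $C$ otherwise. Stop the process when $X$ first exceeds $4\varrho$. The expectation of $e^{\theta X/\tau}$ grows by at most $Ce^{\theta\varrho/\tau}$ per step. By Markov's inequality, the probability of stopping within $K$ steps is at most $(1+CK)e^{-3\theta\varrho/\tau}$. This proves the theorem for small enough $c_m$. \qed

\begin{thebibliography}{99}\small
\bibitem{allenzhu} Z.~Allen-Zhu, Y.~Li, Z.~Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
\bibitem{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
\bibitem{balasubramanian} K.~Balasubramanian, S.~Chewi, M.~Erdogdu, A.~Salim, M.~Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.
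\bibitem{bombari} S.~Bombari, M.~Amani, M.~Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.
\bibitem{chizat} L.~Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. TMLR, 2022.
\bibitem{das} A.~Das, D.~Nagaraj, A.~Raj. Utilising the CLT structure in stochastic gradient based sampling. COLT, 2023.
\bibitem{dls} T.~Ding, D.~Li, R.~Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413, 2019.
\bibitem{plateau} T.~Ding, D.~Li, R.~Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.
\bibitem{du} S.~Du, J.~Lee, H.~Li, L.~Wang, X.~Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
\bibitem{freeman} C.~D.~Freeman, J.~Bruna. Topology and geometry of half-rectified network optimization. ICLR, 2017.
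\bibitem{fukumizu} K.~Fukumizu, S.~Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks, 2000.
\bibitem{haeffele} B.~Haeffele, R.~Vidal. Global optimality in neural network training. CVPR, 2017.
\bibitem{hks} R.~Holley, S.~Kusuoka, D.~Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. J.~Funct.~Anal., 1989.
\bibitem{js} M.~Jerrum, A.~Sinclair. Approximating the permanent. SIAM J.~Comput., 1989.
\bibitem{lds} D.~Li, T.~Ding, R.~Sun. On the benefit of width for neural networks: disappearance of basins. SIAM J.~Optim., 2022.
\bibitem{mei} S.~Mei, A.~Montanari, P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
\bibitem{nguyen} Q.~Nguyen. On connected sublevel sets in deep learning. ICML, 2019.
\bibitem{nm} Q.~Nguyen, M.~Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.
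\bibitem{nitanda} A.~Nitanda, D.~Wu, T.~Suzuki. Convex analysis of the mean field Langevin dynamics. AISTATS, 2022.
\bibitem{petzka} H.~Petzka, C.~Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. JMLR, 2021.
\bibitem{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math.~1206, 1986.
\bibitem{raginsky} M.~Raginsky, A.~Rakhlin, M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. COLT, 2017.
\bibitem{rotskoff} G.~Rotskoff, S.~Jelassi, J.~Bruna, E.~Vanden-Eijnden. Neuron birth-death dynamics accelerates gradient descent and converges asymptotically. ICML, 2019.
\bibitem{vw} S.~Vempala, A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.
\bibitem{venturi} L.~Venturi, A.~Bandeira, J.~Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. JMLR, 2019.
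\bibitem{wang} G.~Wang, A.~Mousavi-Hosseini, L.~Chizat. Mean-field Langevin dynamics for signed measures via a bilevel approach. NeurIPS, 2024.
\bibitem{wei} C.~Wei, J.~Lee, Q.~Liu, T.~Ma. Regularization matters: generalization and optimization of neural nets v.s.\ their induced kernel. NeurIPS, 2019.
\bibitem{yu} X.-H.~Yu, G.-A.~Chen. On the local minima free condition of backpropagation learning. IEEE Trans.~Neural Networks, 1995.
\bibitem{zlc} Y.~Zhang, P.~Liang, M.~Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. COLT, 2017.
\bibitem{zimmermann} J.~P.~Zimmermann, M.~Grillo, A.~Balakin, G.~Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
\end{thebibliography}

\end{document}
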